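# The Exact Exponential Cost of Robust Single Linkage via Minimax Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust single linkage merges two sample points at the bottleneck value of a minimax path between them. Chaudhuri, Dasgupta, Kpotufe and von Luxburg left a gap of $2^d$ between its sample complexity in $\mathbb R^d$ and their lower bound, and asked whether the analysis or the algorithm is responsible. We determine the worst-case exponential factor of the algorithm, with matching upper and lower bounds, as a function of its edge parameter $\alpha\in[1,2]$ and its number of neighbors $k$. For the standard choice $\alpha=\sqrt2$, the base of the exponential is $1+1/\sqrt2$ rather than $2$. The smallest base is $(17+\sqrt{65})/16\approx1.566$, attained at $\alpha=(1+\sqrt{65})/8$, so no analysis of this algorithm closes the gap. For the HDBSCAN hierarchy ($\alpha=1$) with subexponential $k$, the base is $(1+o(1))\sqrt{d/(8\log k)}$.

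## 1 Introduction

Density-based clustering describes a distribution through the connected components of the upper level sets of its density. These components form the *cluster tree* [8]. A standard estimator of this tree is robust single linkage [4]. At radius $r$, it keeps the sample points that have $k$ sample points within distance $r$, and it links kept points within distance $\alpha r$. The case $\alpha=1$ is due to Wishart [18] and is the hierarchy underlying HDBSCAN [3].

Consider two clusters of density $\lambda$, where both the clusters and the valley between them have width $\sigma$. Their difficulty is governed by $N=n\lambda v_d\sigma^d$, the expected number of sample points in a ball of radius $\sigma$ at that density. Chaudhuri et al. [5] prove that $N$ of order $k2^d$ suffices when $\sqrt2\le\alpha\le2$ and $k$ is of order $d\log n$. For smaller $\alpha$, they need $k$ of order $(2/\alpha)^d d\log n$. Their lower bound on $N$, which holds for all estimators, has no exponential factor. They ask whether closing the gap requires a better analysis or a better algorithm, and whether $\alpha$ can be lowered to one without making $k$ exponential.

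Related work treats data on manifolds [2, 12], smooth densities [17] and spectral clustering with minimax distances [15]. These analyses do not determine the exponential dependence on the dimension. Connectivity of high-dimensional geometric graphs has been studied on spheres [7, 10]. The paths that matter here can pass through regions where the degree is far below $\log n$, so connectivity results do not apply to them.

One step of our analysis resembles the treatment of stochastic bottlenecks by Åkerblom, Hoseini and Haghir Chehreghani [1]. They bound the error in the cost of a path by the largest error on a single edge. They also replace the stochastic minimax problem by one with deterministic weights. We make a similar replacement for the random neighbor radii, using the concentration bounds of [5]. Evaluating the resulting weights accurately reduces the problem to a question about paths: how wide must a tube be for a random sample to contain a path along it?

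We answer this question with a sharp constant. The proof combines Janson's inequality [11] with an expansion over the intersections of two paths, as in Kesten's argument for oriented percolation [6]. We reserve a few coordinates to keep the steps independent, in the spirit of Penrose [16]. The result is a formula for the exponential cost of robust single linkage, together with two families of densities that show it cannot be improved. We then optimize the formula over both parameters.

## 2 Cluster Identification Model

We first express the estimator through minimax paths, and then specify the clusters it should recover.

### 2.1 Cluster identification over a sample

Let $B(x,r)$ be the closed Euclidean ball, $v_d$ the volume of the unit ball, and $A_\sigma$ the set of points within distance $\sigma$ of $A$. For a sample point $x$, let $r_k(x)$ be the smallest $r$ for which $B(x,r)$ contains $k$ sample points, counting $x$. The complete graph on the sample has weights and bottleneck values

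$$
w(y,y')=\max\{r_k(y),\,r_k(y'),\,|y-y'|/\alpha\},\qquad
b(x,x')=\min_{p:\,x\to x'}\ \max_{(y,y')\in p}w(y,y'), \tag{1}
$$

with $b(x,x)=r_k(x)$. Let $G_r$ be the graph with vertices $\{x:r_k(x)\le r\}$ and all edges of weight at most $r$. Two points lie in one component of $G_r$ exactly when $b(x,x')\le r$. The components of the graphs $G_r$ are the *empirical clusters*.

### 2.2 Probabilistic model for cluster identification

The sample consists of $n\ge2$ independent points with law $P$ and density $f$ on $\mathbb R^d$. Following [5], two connected sets $A,A'$ are *$(\sigma,\epsilon)$-separated* if some set $S$ meets every continuous path in $\mathbb R^d$ from $A$ to $A'$, and

$$
\sup_{S_\sigma}f<(1-\epsilon)\lambda,\qquad\text{where }\lambda:=\inf_{A_\sigma\cup A'_\sigma}f .
$$

We write $N=n\lambda v_d\sigma^d$ for such a pair. The pair is *resolved* if the smallest empirical cluster containing the sample points of $A$ is disjoint from the corresponding cluster for $A'$ [8]. It also counts as resolved if either set contains no sample point.

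## 3 Minimax Path Framework

### 3.1 Robust single linkage and its critical width

Bottleneck values can be read from a minimum spanning tree [9]. This gives the following form of the estimator.

> **Algorithm 1: Robust single linkage**
>
> **Input:** a sample, $k$, and $\alpha\in[1,2]$.
> 1. Compute $r_k(x)$ for every sample point $x$.
> 2. Compute a minimum spanning tree for the weights in (1).
> 3. For each $r$, keep the vertices with $r_k\le r$ and the tree edges of weight at most $r$, and report the components.

Our bounds use the quantities

$$
K=\alpha^dk,\qquad g=\frac1{2\sqrt{1-K^{-2/d}}},\qquad
\Gamma=\max\Big\{1+\frac\alpha2,\ \sqrt{1+\alpha^2g^2}\Big\}. \tag{2}
$$

Since $y/(1+y)\le1-e^{-y}\le y$ for $y\ge0$, we have

$$
\frac{d}{8\log K}\le g^2\le\frac14+\frac d{8\log K}. \tag{3}
$$

For $\epsilon,\delta\in(0,1)$ and a large constant $C$, we assume

$$
d\ge C\log\frac2\epsilon,\qquad
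\frac{Cd\log n}{\epsilon^2}\log^2\frac2\delta\le k\le n,\qquad
\log\frac n\delta\le e^{d/C}. \tag{H}
$$

The condition on $k$ has the same form as in [5]. The last condition excludes doubly exponential sample sizes.

### 3.2 Sample complexity analysis

We state the upper bound and describe its main steps. Complete proofs are in Appendix A.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that the following holds under (H), for every density and every $\alpha\in[1,2]$. With probability at least $1-\delta$, Algorithm 1 resolves all $(\sigma,\epsilon)$-separated pairs, simultaneously for all $\sigma$, that satisfy*

$$
N\ge k\big((1+\eta)\Gamma\big)^d .
$$

We first remove the randomness of the neighbor radii. Define

$$
r^\pm(y)=\inf\{r: P(B(y,r))\ge(1\pm\epsilon/4)k/n\},
$$

and let $b^\pm$ be given by (1) with $r^\pm$ in place of $r_k$. The next lemma plays the role of Lemma 4 in [1]. Bounds on the individual weights pass to the bottleneck, regardless of the number or length of the paths.

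**Lemma 2.** *Under (H), there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which every ball of mass at least $k/(2n)$ contains a sample point, and $b^-\le b\le b^+$ for all pairs of sample points.*

Define $r(\lambda)$ by $n\lambda v_d\,r(\lambda)^d=(1+\epsilon/2)k$. As in [5], the valley forces $b^->r(\lambda)$ between the clusters once $\sigma\ge(1+\alpha/2)r(\lambda)$. This accounts for the first term of $\Gamma$. The second term comes from bounding $b^+$ within a cluster.

**Lemma 3.** *Let $\eta\in(0,1)$ and assume (H) with $C=C(\eta)$. With probability at least $1-\delta$, the event $\mathcal E$ occurs and the following holds. For every $\lambda>0$ and every connected $A$ with $f\ge\lambda$ on $A_{(1+2\eta)\Gamma r(\lambda)}$, all sample points $x,x'\in A$ satisfy $b^+(x,x')\le r(\lambda)$.*

In high dimension, most of $B(y,r)$ lies at distance about $\sqrt{|y-z|^2+r^2}$ from a given point $z$. A path can therefore move out to distance about $\sqrt{\sigma^2-r^2}$ from $A$ before $r^+$ exceeds $r$. The next lemma shows how much room it needs.

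**Lemma 4.** *For every $\eta\in(0,1)$ there are $c,d_0>0$ with the following property. Let $K\ge d\ge d_0$, let $g$ be as in (2), and suppose that*

$$
\max\{\sqrt3/2,\,(1+\eta)g\}\le R\le\sqrt d/2,\qquad |x|,|x'|\le\min\{3/2,\,0.95R\}.
$$

*Let $\Pi$ be a Poisson process on $\mathbb R^d$ of intensity $K/(4v_d)$. With probability at least $1-\exp(-c\min\{K/\sqrt d,e^{cd}\})$, there is a path from $x$ to $x'$ with steps of length at most one, whose interior vertices $y$ belong to $\Pi$ and satisfy $|y|^2\le R^2+30/\sqrt d$.*

The value of $g$ has a geometric explanation. A point on the sphere of radius $R$ has roughly $K(1-1/(4R^2))^{d/2}$ neighbors near that sphere, and this number equals one at $R=g$. Our paths move outward to a slightly larger sphere, walk on it until their direction is nearly uniform, and then move inward.

We need two properties of this walk. Let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^D$, and let $V(\theta)$ be the measure of a cap of angular radius $\theta$. Define the transition density

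$$
\kappa(u,v)=\mathbf 1\{\angle(u,v)\le\theta\}/V(\theta),
$$

and write $\kappa^{(j)}$ for its $j$-fold composition.

**Lemma 5.** *Let $d$ be sufficiently large, $D=d-30$, $\sin\theta\ge d^{-1/2}$ and $\cos\theta\ge1/3$. Put $\gamma=2(143/144)^{(D-1)/2}$. Then*

$$
V(\theta)\ge d^{-d},\qquad
\|\kappa^{(2)}(u,\cdot)\|_{L^2(\nu)}^2\le\frac\gamma{V(\theta)},\qquad
\frac12\le\kappa^{(d^3)}\le\frac32 .
$$

### 3.3 A matching lower bound

Both terms of $\Gamma$ are necessary.

**Theorem 6.** *For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that the following holds. Let $\alpha\in[1,2]$, assume (H) with $\epsilon=1/2$, and let $n\ge k(C\Gamma)^d$. There are a density and a $(\sigma,1/2)$-separated pair with*

$$
N\ge k\big((1-\eta)\Gamma\big)^d
$$

*that Algorithm 1 resolves with probability at most $\delta+2^{-d}$.*

The lower bound on $n$ only ensures that the construction has total mass at most one. For the first term of $\Gamma$, dense regions beside the valley make some valley points vertices, and an edge between two of them crosses the separator. For the second term, a cluster contains a narrow tube that is still uncrossed when the valley becomes connected. The latter construction uses the following estimate, where $y^\perp$ is $y$ without its first coordinate.

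**Lemma 7.** *Let $d\ge14$, $R\ge1$ and $\omega=\sqrt{1-1/(4R^2)}$. If $y_0,y_1,\dots$ is a random walk with increments uniform in the unit ball, then*

$$
\Pr\{|y_t^\perp|\le R\text{ for }0\le t\le\ell\}\le e^{d/3}(5\omega^d)^\ell .
$$

## 4 Results for Specific Parameters

By Theorems 1 and 6, the $d$-th root of the worst-case threshold for $N$ is $(1+o(1))k^{1/d}\Gamma$ as $d\to\infty$, at $\epsilon=1/2$. We call $k^{1/d}\Gamma$ the *base*.

**Corollary 8.** *Let $\alpha_*=(1+\sqrt{65})/8$. For all $\alpha\in[1,2]$ and $k\ge2$,*

$$
k^{1/d}\Gamma\ge1+\frac{\alpha_*}2=\frac{17+\sqrt{65}}{16}.
$$

*This value is attained in the limit when $\alpha=\alpha_*$ and $\log k=o(d)$.*

Table 1 evaluates (2). The earlier bounds follow from Theorem 3.3 and Lemmas 4.3 and 4.6 of [5].

| $\alpha$ | $k$ | Upper bound on the base in [5] | Exact base |
|---|---|---|---|
| $2$ | $e^{o(d)}$ | $2$ | $2$ |
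| $\sqrt2$ | $e^{o(d)}$ | $2$ | $1+1/\sqrt2\approx1.707$ |
| $\alpha_*\approx1.133$ | $e^{o(d)}$ | none; $2.77$ with exponential $k$ | $\approx1.566$ |
| $1$ | $(5/4)^{d/2}$ | none; $3$ with larger $k$ | $3\sqrt5/4\approx1.677$ |
| $1$ | $e^{o(d)}$ | none | $(1+o(1))\sqrt{d/(8\log k)}$ |

*Table 1: The base of the exponential cost, for parameters satisfying (H).*

## 5 Conclusion

We determined the exponential cost of robust single linkage throughout the range $1\le\alpha\le2$ considered in [5]. A sharper analysis and a smaller edge parameter reduce the base from $2$ to about $1.566$. Any further reduction requires a different algorithm.

The results are asymptotic in the dimension, and the constants $C(\eta)$ are large. They also concern the worst case over densities. The example for the term $1+\alpha/2$ has an exponentially large density ratio, so the best $\alpha$ may differ when that ratio is bounded.

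## Appendix A: Technical Details of the Sample Complexity Analysis

Throughout, $d$ is sufficiently large in terms of $\eta$. Under (H), we have $K\ge k\ge d$.

### Proof of Theorem 1

Apply Lemma 3 with $\eta/3$. Take a pair as in the theorem and put $r=r(\lambda)$. Then

$$
(\sigma/r)^d=\frac N{(1+\epsilon/2)k}\ge\frac23\big((1+\eta)\Gamma\big)^d\ge\big((1+2\eta/3)\Gamma\big)^d .
$$

Thus $b\le b^+\le r$ within each of $A$ and $A'$.

Consider a path of sample points from $A$ to $A'$ with steps of length at most $\alpha r$. Its polygonal interpolation meets $S$, so some vertex $y$ is within $\alpha r/2$ of $S$. Hence $B(y,r)\subseteq S_\sigma$, and

$$
P(B(y,r))\le(1-\epsilon)(1+\epsilon/2)k/n<(1-\epsilon/4)k/n .
$$

This gives $r^-(y)>r$. Therefore $b\ge b^->r$ between $A$ and $A'$, and the pair is resolved. ∎

### Proof of Lemma 2

Lemma 4.1 of [5] states the following for $k\ge d\log n$, with $C_\delta$ an absolute constant times $\log(2/\delta)$. With probability at least $1-\delta$, every ball $B$ contains:

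- a sample point, if $nP(B)\ge C_\delta d\log n$;
- at least $k$ sample points, if $nP(B)\ge k+C_\delta\sqrt{kd\log n}$;
- fewer than $k$ sample points, if $nP(B)\le k-C_\delta\sqrt{kd\log n}$.

Apply this with $\delta/2$. Under (H), it gives the first assertion, as well as $r^-\le r_k\le r^+$ at all sample points. The minimum and maximum in (1) preserve these inequalities. ∎

### Proof of Lemma 3

For distinct $x,x'$, call $(\lambda,z)$ *admissible* if $x,x'\in B(z,1.01r(\lambda))$ and $f\ge\lambda$ almost everywhere on $B(z,(1+2\eta)\Gamma r(\lambda))$. For each $\lambda_0>0$, the admissible pairs with $\lambda\ge\lambda_0$ form a compact set. Whenever there is an admissible pair, we may therefore select the lexicographically largest one. It maximizes $\lambda$ and depends only on $x,x'$ and $f$.

Condition on two sample points $x,x'$ with selected pair $(\lambda,z)$. Write

$$
r=r(\lambda),\qquad \sigma=(1+2\eta)\Gamma r,\qquad \rho=\sqrt{\Gamma^2-1}.
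$$

Except with probability $e^{-n/4}$, a Poisson variable of mean $n/4$ is at most $n-2$. So the other sample points can be coupled to contain a Poisson process of intensity $nf/4$, except with that probability. On $B(z,\sigma)$, thin this process to intensity $k/(4v_dr^d)$.

Take $z$ as the origin and $\alpha r$ as the unit of length, so that the intensity is $K/(4v_d)$. Apply Lemma 4 with $R=(1+\eta)\rho/\alpha$. Its hypotheses follow from (3) and from

$$
\rho/\alpha=\max\{g,\sqrt{1/\alpha+1/4}\},\qquad \rho\ge\sqrt5/2 .
$$

In the original units, the resulting path has steps of length at most $\alpha r$, and its vertices $y$ satisfy

$$
|y-z|^2+r^2\le\big((1+\eta)^2\rho^2+120/\sqrt d+1\big)r^2\le(1+\eta)^2\Gamma^2r^2 .
$$

In particular, the path only uses points of $B(z,\sigma)$.

Let $\xi$ be uniform in $B(0,r)$. If $|y+\xi-z|>\sigma$, then $\langle y-z,\xi\rangle\ge\eta\Gamma^2r^2$. Since $|y-z|\le2\Gamma r$, the component of $\xi$ along $y-z$ is then at least $\eta r/2$. Such $\xi$ lie in a ball of radius $r\sqrt{1-\eta^2/4}$, so this has probability at most $e^{-\eta^2d/8}\le\epsilon/8$. Consequently,

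$$
P(B(y,r))\ge(1-\epsilon/8)(1+\epsilon/2)k/n\ge(1+\epsilon/4)k/n .
$$

Thus $r^+(y)\le r$ for all vertices, and $b^+(x,x')\le r$. A union bound over pairs of sample points gives a failure probability of at most

$$
n^2\Big(e^{-n/4}+\exp\big(-c\min\{K/\sqrt d,e^{cd}\}\big)\Big)\le\delta/2 .
$$

Since $r(\cdot)$ is decreasing, outside this failure event we have $b^+(x,x')\le r(\lambda)$ for *every* admissible $(\lambda,z)$.

Now assume $\mathcal E$ as well, and let $A$, $\lambda$, $x$ and $x'$ be as in the lemma. Join $x$ to $x'$ by a finite chain $z_0,\dots,z_j$ in $A$ with steps at most $0.01r(\lambda)$. Choose sample points $y_i\in B(z_i,r(\lambda))$, with $y_0=x$ and $y_j=x'$. Whenever $y_i\ne y_{i+1}$, the pair $(\lambda,z_i)$ is admissible for them. Concatenating paths proves the claim for $x\ne x'$. For $x=x'$, it follows from $f\ge\lambda$ on $B(x,r(\lambda))$. ∎

### Proof of Lemma 4

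Put $D=d-30$, $\ell=2d^5$ and $\omega=\sqrt{1-1/(4R^2)}$. A cap has at least the area of its base, and $v_{D-1}/v_D\ge\sqrt{D/(2\pi)}$. Hence

$$
V(\theta)\ge\frac{\sin^{D-1}\theta}{\sqrt{2\pi D}}\qquad(0<\theta\le\pi/2). \tag{4}
$$

**Step 1: Independent layers.** Rotate so that $x,x'\in\mathbb R^D\times\{0\}\subset\mathbb R^D\times\mathbb R^{30}$. Divide $\mathbb R^{30}$ into the cells $d^{-1/2}(i+[0,1)^{30})$, $i\in\mathbb Z^{30}$.

Choose a self-avoiding lattice path with $d^5$ vertices, starting at zero, in $\{0,\dots,\lfloor d^{1/4}\rfloor-1\}^{29}\times\{0\}$. Return along its copy with last coordinate $-1$. This gives $\ell$ distinct cells with the following properties:

- their points have squared norm at most $30/\sqrt d$;
- points of consecutive cells have squared distance at most $33/d$;
- points of the first and last cells have squared norm at most $33/d$.

Project the points of $\Pi$ over each cell to $\mathbb R^D$, and measure lengths there in units of $h=1-20/d$. We obtain $\ell$ independent Poisson processes of intensity $K'/v_D$, where

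$$
K'=\frac K4\,d^{-15}\,\frac{v_D}{v_d}\,h^D\ge c_0K .
$$

Here $c_0>0$ is absolute, because $v_{j-2}/v_j=j/(2\pi)$. In the new units, $|x|,|x'|<\min\{2,R\}$.

We have $h^2(1+3/D)+33/d\le1$. It therefore suffices to find a path from $x$ to $x'$ through the layers in order, within radius $R$, with squared steps at most $1+3/D$.

**Step 2: Radii and angles.** For $0\le t\le\ell+1$, define

$$
R_t^2=\min\{R^2,\ |x|^2+t,\ |x'|^2+\ell+1-t\}.
$$

The indices with $R_t=R$ form an interval $[p,p']\subseteq[1,\ell]$. We call the steps within this interval *level*. There are at least $d^5$ of them.

In layer $t$, keep the points with norm in $[(1-1/D)R_t,R_t]$. Their directions form a Poisson process of intensity $M_t\nu$, where

$$
M_t=K'R_t^D\big(1-(1-1/D)^D\big)\ge K'R_t^D/2 .
$$

Let $u_0,u_{\ell+1}$ be the directions of $x,x'$, chosen arbitrarily for a zero vector. Let $\theta_t$ be the largest angle in $[0,\pi/2]$ at which vectors of lengths $R_t$ and $R_{t+1}$ are within distance one.

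Write $a\le a'$ for these two lengths, so that $a'^2-a^2\le1$. Kept points or endpoints with directions $u,v$ at angle at most $\theta_t$ have squared distance at most

$$
(a'-a+a'/D)^2+aa'|u-v|^2\le1+\frac{2a'(a'-a)}D+\frac{a'^2}{D^2}\le1+\frac3D .
$$

Let $X$ count the choices of one direction $u_t$ from each layer with $\angle(u_t,u_{t+1})\le\theta_t$ for $0\le t\le\ell$. It remains to bound $\Pr\{X=0\}$.

**Step 3: Degrees.** For $0\le t<p'$, put $m_t=M_{t+1}V(\theta_t)$, $a=R_t$ and $a'=R_{t+1}$. By (4), for an absolute $c_1>0$,

$$
m_t\ge c_1K\,(a'\sin\theta_t)^{D-1}\,a'/\sqrt d .
$$

If $a'^2=a^2+1$, then $a'\sin\theta_t=1$, and $m_t\ge c_1K/\sqrt d$.

Otherwise $a'=R$, and we claim that $R\sin\theta_t\ge\omega$. When $a^2+R^2\le1$, this holds because $\theta_t=\pi/2$ and $R\ge\omega$. When $a^2+R^2>1$, the law of cosines gives

$$
R^2\sin^2\theta_t=1-\Big(\frac{a^2+1-R^2}{2a}\Big)^2 .
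$$

The fraction is nonnegative. It is at most $1/(2R)$ because

$$
R(a^2+1-R^2)-a=(R-a)\big(1-R(a+R)\big)\le0 ,
$$

which proves the claim.

By $R\ge(1+\eta)g$ and the weighted AM–GM inequality,

$$
\omega^2\ge1-\frac{1-K^{-2/d}}{(1+\eta)^2}\ge K^{-2/(d(1+\eta)^2)} .
$$

Hence $K\omega^d\ge K^{\eta/2}$. Together with (3), this gives

$$
m_t\ge c_1K^{\eta/2}/\sqrt{8\log K}\ge K^{\eta/3}.
$$

In both cases $m_t\ge100$. The second case can occur at $t=0$ only if $R^2<5$. Then $g^2<5$, so $K\ge e^{d/40}$. Therefore

$$
m_0\ge m_*:=\min\{c_1K/\sqrt d,\ e^{\eta d/120}\}.
$$

**Step 4: Intersection weights.** Let $\kappa_t$ be the cap density for $\theta_t$, and let $\kappa_{s,t}$ be the composition of $\kappa_s,\dots,\kappa_{t-1}$. The level steps have a common angle $\theta$, with

$$
\cos\theta=1-1/(2R^2)\ge1/3,\qquad \sin\theta=\omega/R\ge d^{-1/2}.
$$

So Lemma 5 applies to them. For $0\le s<t\le p'$, put

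$$
\chi(s,t)=\|\kappa_{s,t}(u,\cdot)\|_{L^2(\nu)}^2/M_t ,
$$

which does not depend on $u$.

Each cap kernel is a contraction on $L^2(\nu)$, so $\chi(s,t)\le M_{s+1}/(m_sM_t)$. For $1\le t\le p-2$, we have $M_{t+1}/M_t=(1+R_t^{-2})^{D/2}\ge2$. The terms with $t\le\max\{s,p\}+1$ therefore sum to at most $4/m_s$.

For larger $t$, the last two steps are level. Then $\kappa_{s,t}(u,\cdot)$ is a mixture of the densities $\kappa^{(2)}(v,\cdot)$, and Lemma 5 gives $\chi(s,t)\le\gamma$. With $q=4/m_*+\ell\gamma$, we conclude that

$$
\sum_{t=s+1}^{p'}\chi(s,t)\le\frac14\quad\text{for all }s,\qquad
\sum_{t=1}^{p'}\chi(0,t)\le q\le\frac14 . \tag{5}
$$

By symmetry, the same bounds hold for the weights obtained by reading the layers backward from $x'$, down to layer $p$.

**Step 5: Intersecting pairs of paths.** Let $Q=\prod_{t=0}^\ell V(\theta_t)\prod_{t=1}^\ell M_t$. Composition with cap kernels preserves uniform upper and lower bounds on a density. The multivariate Mecke equation [14] and Lemma 5 give

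$$
\mu:=\mathbb EX=Q\,\kappa_{0,\ell+1}(u_0,u_{\ell+1})\ge Q/2 .
$$

Let $\Delta$ be the expected number of ordered pairs of paths that share a point in at least one layer, including identical paths. Group the pairs by their set $T=\{t_1<\dots<t_j\}$ of shared layers. With $t_0=0$ and $t_{j+1}=\ell+1$, integrating over the unshared points gives

$$
\frac\Delta{Q^2}=\sum_{T\ne\emptyset}\ \frac1{M_{t_1}\cdots M_{t_j}}
\int\prod_{i=0}^{j}\kappa_{t_i,t_{i+1}}(u_{t_i},u_{t_{i+1}})^2\ d\nu(u_{t_1})\cdots d\nu(u_{t_j}).
$$

For each $T$, choose a gap $(t_i,t_{i+1})$ containing a level step, and bound its factor by its supremum. Then integrate the variables successively, moving away from that gap. This leaves a product of weights $\chi$ on the left and a product of backward weights on the right. By (5), the products with exactly $i\ge1$ factors on one side sum to at most $q4^{1-i}$.

Suppose that some gap contains $d^3$ level steps, and choose that gap. Its factor is at most $9/4$. All such $T$ together contribute at most

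$$
\frac94\Big[\big(1+\tfrac43q\big)^2-1\Big]\le7q .
$$

Otherwise $j\ge d^2$. Any gap containing a level step has a factor of at most $V(\theta)^{-2}\le d^{2d}$. These $T$ contribute at most

$$
d^{2d}\sum_{j\ge d^2}(j+1)4^{-j}\le\gamma\le q .
$$

Thus $\Delta/\mu^2\le32q$.

**Step 6: The probability of no path.** We repeat Janson's argument [11] for the Poisson layers. Let $d\mathbf u$ be the product of their intensity measures, restricted to tuples $\mathbf u$ that satisfy the angle constraints. Its total mass is $\mu$. Let $Y_{\mathbf u}$ count the new paths created by adding the points of $\mathbf u$. Then $\int\mathbb EY_{\mathbf u}\,d\mathbf u=\Delta$.

Both $X$ and $Y_{\mathbf u}$ are increasing functions of the process. By the Harris inequality [14], bounded decreasing functions of a Poisson process are positively correlated. For $\psi(s)=\mathbb Ee^{-sX}$, the Mecke equation, the Harris inequality and Jensen's inequality give, in this order,

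$$
-\psi'(s)=\int\mathbb Ee^{-s(X+Y_{\mathbf u})}\,d\mathbf u
\ge\psi(s)\int\mathbb Ee^{-sY_{\mathbf u}}\,d\mathbf u
\ge\psi(s)\,\mu e^{-s\Delta/\mu}.
$$

Dividing by $\psi(s)$ and integrating over $s\ge0$ yields

$$
\Pr\{X=0\}\le e^{-\mu^2/\Delta}\le e^{-1/(32q)}.
$$

Finally, $1/(32q)\ge c\min\{K/\sqrt d,e^{cd}\}$ for a suitable $c=c(\eta)$. ∎

### Proof of Lemma 5

The first bound follows from (4).

**Two steps.** For $\theta<\pi/2$, the measure $V(\theta)$ is proportional to $\int_0^{\sin\theta}s^{D-2}(1-s^2)^{-1/2}ds$. Hence

$$
V(\theta')/V(\theta)\le(\sin\theta'/\sin\theta)^{D-1}\qquad(\theta'\le\theta). \tag{6}
$$

We have $\kappa^{(2)}\le1/V(\theta)$ everywhere. The points within angle $\theta/2$ of $u$ therefore contribute at most

$$
V(\theta/2)/V(\theta)^2\le2^{-(D-1)/2}/V(\theta)
$$

to the squared norm.

If $\angle(u,v)\ge\theta/2$ and the caps around $u$ and $v$ intersect, their intersection lies in a cap of radius $\theta'$ around the midpoint, where $\cos\theta'=\cos\theta/\cos(\theta/4)$. Moreover,

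$$
\sin^2\theta'=\sin^2\theta-\cos^2\theta\tan^2(\theta/4)\le\tfrac{143}{144}\sin^2\theta .
$$

By (6), $\kappa^{(2)}(u,v)\le\gamma/(2V(\theta))$ for these $v$. Since $\kappa^{(2)}(u,\cdot)$ integrates to one, the second bound follows.

**Mixing.** We use a chain of equal rotations, as in [13]. Fix $a\in[\theta/2,\theta]$. Any two unit vectors at angle $\varphi\le2a$ have a common neighbor at angle exactly $a$. Indeed, rotate their midpoint toward a direction orthogonal to both. The inner product with each vector then takes every value in $[0,\cos(\varphi/2)]$.

It follows that any two unit vectors can be joined by exactly $j=2\lceil\pi/\theta\rceil+1\le10\sqrt d$ steps of angle $a$. To see this, take one arbitrary step, divide the remaining geodesic into $\lceil\pi/\theta\rceil$ equal pieces, and cross each piece in two steps.

Let $P_a$ be the operator that averages over points at angle $a$, and let $F\in L^2(\nu)$ have mean zero. Join independent uniform vectors $u,v$ by such a chain, and apply an independent uniform rotation to the whole chain. Each step is then a uniform pair at angle $a$.

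The difference $F(u)-F(v)$ telescopes along the chain. Since $j$ is odd, $F(u)+F(v)$ is likewise an alternating sum of the corresponding sums over the steps. Minkowski's inequality gives

$$
2\|F\|^2\le2j^2\big(\|F\|^2\mp\langle F,P_aF\rangle\big).
$$

The self-adjoint operator $P_a$ thus has norm at most $1-j^{-2}$ on mean-zero functions.

The cap kernel is a mixture of the operators $P_a$, with at least half its weight on $a\in[\theta/2,\theta]$. Its norm on mean-zero functions is therefore at most $1-1/(200d)$. Since $\|\kappa(u,\cdot)-1\|^2\le1/V(\theta)$, the Cauchy–Schwarz inequality gives

$$
|\kappa^{(d^3)}(u,v)-1|\le d^d\Big(1-\frac1{200d}\Big)^{d^3-2}\le\frac12 .
$$

This is the third bound. ∎

### Proof of Theorem 6

We may assume $\eta\le1/10$. In both constructions, the separator is $S=\{y_1=0\}$, and we establish two facts:

1. Some sample point of $A$ is joined in $G_1$ to a sample point of $A'$.
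2. The sample points of $A$ do not all lie in one component of $G_1$.

The graphs $G_r$ increase with $r$. So every empirical cluster containing the sample points of $A$ also meets $A'$, and the pair is not resolved.

Any probability mass left over by a construction is placed in a distant ball of density $\lambda$, on the negative side of $S$ and outside $S_\sigma$.

**Case 1: $\Gamma=\sqrt{1+\alpha^2g^2}$.** Here $g^2\ge1/\alpha+1/4$. For $\alpha>1$, the inequality $K\ge\alpha^d$ gives $g^2\le1/4+1/(4(\alpha^2-1))$. Hence $4(\alpha^2-1)\le\alpha$, that is, $\alpha\le\alpha_*$. It follows that $g^2\ge1/\alpha_*+1/4>1.13$, and $R:=(1-\eta/2)g\ge1$.

Set

$$
\lambda=\frac{4k}{nv_d},\qquad \sigma=(1-\eta)\Gamma,\qquad \ell=d^2,
$$

$$
s_1=2\sigma+2,\qquad W=s_1+1+2\Gamma,\qquad s_2=W+4\ell+7+\sigma .
$$

Let

$$
A=B(s_1e_1,1)\cup[s_1e_1,s_2e_1]\cup B(s_2e_1,1),\qquad A'=B(-s_1e_1,1).
$$

Put $f=\lambda$ on $A_\sigma\cup A'_\sigma$, and $f=\lambda/3$ on the rest of $B(0,W)$. These sets are covered by $O(d^2)$ balls of radius $6\Gamma$, so their mass is at most $k(7\Gamma)^d/n\le1$. The pair is $(\sigma,1/2)$-separated, and $N=4k\sigma^d$.

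Apply Lemma 3, with its parameter $\eta$ equal to $1/2$, to $B(0,s_1+1)$ at level $5k/(4nv_d)$. The corresponding radius is one. With probability at least $1-\delta$, the event $\mathcal E$ occurs and all sample points of this ball are joined in $G_1$. On $\mathcal E$, each of the three unit balls in $A\cup A'$ contains a sample point. This gives fact 1.

For $W<y_1<W+4\ell+6$, the support of $f$ is the cylinder $|y^\perp|\le\sigma$. Let $y$ be a point of this cylinder with

$$
|y_1-(W+2\ell+3)|\le2\ell+1\qquad\text{and}\qquad|y^\perp|>\alpha R .
$$

Then

$$
|y^\perp|^2+1\ge(1-\eta/2)^2\Gamma^2\ge\sigma^2+\eta\Gamma^2/2 .
$$

For $\xi$ uniform in the unit ball, $y+\xi$ can lie in the cylinder only if

$$
2|\langle y^\perp,\xi^\perp\rangle|+1-|\xi^\perp|^2\ge\eta\Gamma^2/2 .
$$

The left side is nonnegative and has mean at most $2\Gamma/\sqrt d+3/d$. By Markov's inequality, the event has probability at most $1/8$. Thus $P(B(y,1))\le k/(2n)$ and $r^-(y)>1$. On $\mathcal E$, no such $y$ is a vertex of $G_1$.

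Suppose that a simple path in $G_1$ joins the two end balls of $A$. Its steps have length at most two, so it has a vertex with $|y_1-(W+2\ell+3)|\le1$. This vertex and the next $\ell$ vertices all satisfy $|y^\perp|\le\alpha R$.

The expected number of possible first vertices is at most $4k(\sigma+1)^d$. Since $f\le\lambda$, Lemma 7 bounds the expected number of such sequences by

$$
4k(\sigma+1)^d\,e^{d/3}\,(20K\omega^d)^\ell . \tag{7}
$$

Bernoulli's inequality gives

$$
\omega^2=1-\frac{1-K^{-2/d}}{(1-\eta/2)^2}\le K^{-2(1+\eta)/d},
$$

so $20K\omega^d\le20K^{-\eta}\le1/e$. Also, $g\ge1$ implies $k\le K\le2^d$, and (3) gives $\sigma\le\sqrt d$. With $\ell=d^2$, the quantity (7) is at most $2^{-d}$. Fact 2 therefore holds on $\mathcal E$, outside an event of that probability.

**Case 2: $\Gamma=1+\alpha/2$.** Set

$$
\sigma=(1-\eta/2)\Gamma,\quad \zeta=\frac\eta{10},\quad
\lambda=\frac k{2nv_d},\quad \Lambda=\frac{2k}{nv_d\zeta^d},\quad L=\lceil d\zeta^{-2d}\rceil .
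$$

Let $I$ be the segment $[0,Le_2]$, and define

$$
A=(I+5e_1)_\zeta\cup[5e_1,20e_1]\cup B(20e_1,1),\qquad A'=(I-5e_1)_\zeta .
$$

On the neighborhood $I_8$, put $f=\lambda/3$ where $|y_1|\le\sigma$ and $f=\Lambda$ elsewhere. Put $f=\lambda$ on $A_\sigma\setminus I_8$. The mass used is at most

$$
v_d\big(\Lambda(L+1)9^d+\lambda23^d\big)\le kC^d/n\le1 .
$$

The pair is $(\sigma,1/2)$-separated, and $N=k\sigma^d/2\ge k((1-\eta)\Gamma)^d$.

On $\mathcal E$, the ball $B(20e_1,1)$ contains a sample point. The unit ball around that point has mass at most $k/(2n)$, so the point is not a vertex of $G_1$. This gives fact 2.

For integers $0\le t\le L$, consider the disjoint balls $B(te_2\pm(\alpha/2-\zeta)e_1,\zeta)$. Use a Poisson subsample of intensity $nf/4$, as in the proof of Lemma 3. Each ball is occupied independently, with probability $1-e^{-k\zeta^d/24}\ge\zeta^d$. Except with probability $e^{-d}+e^{-n/4}\le2^{-d}$, both balls for some $t$ contain sample points $y^+$ and $y^-$. These satisfy $|y^+-y^-|\le\alpha$.

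The ball $B(te_2+(\sigma+2\zeta)e_1,\zeta)$ has mass $2k/n$. It lies in $B(y^+,1)$, because $\sigma-\alpha/2+5\zeta\le1$. On $\mathcal E$, the point $y^+$ is therefore a vertex of $G_1$.

Continue from this ball to $B(te_2+5e_1,\zeta)$ through balls of radius $\zeta$, with centers on the joining segment at spacing at most $1/2$. Each has mass $2k/n$. On $\mathcal E$, each contains a sample point, and these points are vertices of $G_1$. They join $y^+$ to $A$. By symmetry, $y^-$ is joined to $A'$, which gives fact 1. ∎

### Proof of Lemma 7

Put $\beta=(d-2)/(2\omega^2)$ and $\tau=\beta/(2R^2)=(d-2)/(4R^2-1)$. Then $\tau\le\tau R^2\le(d-2)/3$. For $\xi$ uniform in the unit ball, let

$$
\Phi(s)=\mathbb E\exp\big(-\tau(2s\xi_2+|\xi^\perp|^2)\big).
$$

This function is even and convex. By rotational symmetry, whenever $|y_t^\perp|\le R$,

$$
\mathbb E\big[e^{-\tau|y_{t+1}^\perp|^2}\mid y_t\big]\le\Phi(R)\,e^{-\tau|y_t^\perp|^2}.
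$$

Iterating shows that the probability in the lemma is at most $e^{\tau R^2}\Phi(R)^\ell$. It remains to prove that $\Phi(R)\le5\omega^d$.

Write $z=1-\xi_1^2-\xi_2^2$. The pair $(\xi_1,\xi_2)$ has density $\frac d{2\pi}z^{(d-2)/2}$ on the unit disc. The remaining coordinates have squared norm $zU^{2/(d-2)}$, where $U$ is independent and uniform on $[0,1]$. Hence

$$
|\xi^\perp|^2\ge1-\xi_1^2-\frac2{d-2}\log\frac1U,\qquad
\mathbb E\,U^{-2\tau/(d-2)}\le\mathbb E\,U^{-2/3}=3 .
$$

Concavity of the logarithm gives $z^{(d-2)/2}\le\omega^{d-2}e^{\beta(z-\omega^2)}$. Completing the square,

$$
\beta(z-\omega^2)-\tau(2R\xi_2+1-\xi_1^2)
=-\beta\Big(\xi_2+\frac1{2R}\Big)^2-\beta\Big(1-\frac1{2R^2}\Big)\xi_1^2 .
$$

The exponential of the right side has integral at most $\sqrt2\pi/\beta$ over $\mathbb R^2$. Therefore

$$
\Phi(R)\le3\cdot\frac d{2\pi}\cdot\omega^{d-2}\cdot\frac{\sqrt2\pi}\beta
=\frac{3\sqrt2\,d}{d-2}\,\omega^d\le5\omega^d ,
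$$

as required. ∎

### Proof of Corollary 8

Write $s=k^{1/d}>1$ and $u=\alpha s$. If $u\ge\alpha_*$, then $s\Gamma\ge s+u/2\ge1+\alpha_*/2$. If $u<\alpha_*$, then

$$
s^2\Gamma^2\ge1+\frac{u^4}{4(u^2-1)} .
$$

The right side decreases on $(1,\sqrt2)$. Since $4(\alpha_*^2-1)=\alpha_*$, its value at $\alpha_*$ is $(1+\alpha_*/2)^2$. The same identity shows that both terms of $\Gamma$ tend to $1+\alpha_*/2$ when $\alpha=\alpha_*$ and $s\to1$. ∎

## References

[1] N. Åkerblom, F. S. Hoseini and M. Haghir Chehreghani. Online learning of network bottlenecks via minimax paths. arXiv:2109.08467, 2021.

[2] S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh and L. Wasserman. Cluster trees on manifolds. *NeurIPS*, 2013.

[3] R. Campello, D. Moulavi and J. Sander. Density-based clustering based on hierarchical density estimates. *PAKDD*, 2013.

[4] K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. *NeurIPS*, 2010.

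[5] K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. *IEEE Transactions on Information Theory*, 2014. arXiv:1406.1546.

[6] J. T. Cox and R. Durrett. Oriented percolation in dimensions $d\ge4$: bounds and asymptotic formulas. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1983.

[7] R. David and U. Feige. Connectivity of random high dimensional geometric graphs. *APPROX/RANDOM*, 2013.

[8] J. A. Hartigan. Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association*, 1981.

[9] T. C. Hu. The maximum capacity route problem. *Operations Research*, 1961.

[10] W. Hu. Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs. arXiv:2611.30377, 2026.

[11] S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1990.

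[12] H. Jiang. Density level set estimation on manifolds with DBSCAN. *ICML*, 2017.

[13] G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *Conference on Computational Complexity*, 2012.

[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] A. Little, M. Maggioni and J. M. Murphy. Path-based spectral clustering: guarantees, robustness to outliers, and fast algorithms. *Journal of Machine Learning Research*, 2020.

[16] M. Penrose. Continuum percolation and Euclidean minimal spanning trees in high dimensions. *Annals of Applied Probability*, 1996.

[17] D. Wang, X. Lu and A. Rinaldo. DBSCAN: optimal rates for density based clustering. arXiv:1706.03113, 2017.

[18] D. Wishart. Mode analysis: a generalization of nearest neighbour which reduces chaining effects. In *Numerical Taxonomy*, Academic Press, 1969.
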